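# Polylogarithmic Regret for Linear-Quadratic Control with an Arbitrary Unknown Drift Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning to control a fully actuated linear diffusion along a single trajectory, when nothing is known about its $d\times d$ drift matrix. We design a policy whose expected regret is at most $C^d+Cd^6\log^6(2+J^*)$, where $J^*$ is the optimal cost and $C$ is a universal constant. The bound holds for every matrix and every horizon $T\ge1$. It needs no stabilizing controller and involves no norm, stability margin, or condition number. We then prove that neither the exponential term nor a logarithm can be avoided. The same policy also has regret polynomial in the dimension and in the logarithms of the horizon and the matrix norm. The main tool is an inequality for rational spectral factors, which bounds the suboptimality of a feedback by the information it collects.

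## I. Introduction

Linear-quadratic control is a basic model for reinforcement learning with continuous states and actions. Its regret guarantees usually concern a fixed system over a long horizon, and their constants depend on that system. Such guarantees say little when the system may be violently unstable and must be controlled at once. An example discussed in [10] is an aircraft that has just been damaged. There is one trajectory, no controller is known to be safe, and even the time scale of the instability is unknown.

In discrete time, square-root regret is attainable when both system matrices are unknown [1]–[3]. When the input matrix is known, the regret is polylogarithmic in the horizon [4], [5]. The latter results assume a stabilizing controller and have system-dependent constants. Without such a controller, regret exponential in the dimension is unavoidable [6].

In continuous time, logarithmic regret is available for episodic problems [7]. A recent analysis removes the initial stabilizer, with guarantees that depend on the stability margin and other model quantities [8]. Guarantees that are uniform over *all* dynamics are the subject of agnostic control [9]–[11], which is the closest work to ours. For the scalar equation $dX=(aX+U)dt+dW$, Carruth, Eggl, Fefferman, Rowley, and Weber [10] attain a cost within a constant factor of the optimal cost $J^*$, for every real $a$. For large $|a|$, the cost is reduced to $(1+\epsilon)J^*+\epsilon$ in [11]. Both guarantees allow regret linear in $J^*$. To our knowledge, it has remained open, even in dimension one, whether polylogarithmic regret can hold uniformly over all dynamics.

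We answer this question positively in every dimension. We also show that the dimension dependence of such a bound is $e^{\Theta(d)}$, and that it becomes polynomial if the bound may contain the logarithm of the matrix norm.

There are three difficulties. First, matrices of bounded optimal cost can have arbitrarily large norm, so the learner cannot pay for learning at every time scale. Second, perturbation bounds for Riccati equations, such as those in [3], carry system-dependent constants. Third, rare estimation failures can have enormous costs, and these count in the expected regret.

Our policy starts by only observing, as in [10], and stops when an estimated cost-to-go crosses a threshold. It then applies certainty equivalence with the inverse sample covariance added to the state cost. Inflating the cost to cover uncertainty is the idea of guaranteed-cost control [12]; optimistic methods use a similar term with the opposite sign [2], [13]. Updates follow a variant of the determinant-doubling rule of [1].

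The central step bounds the regret rate of this feedback by $O(d)$ times the rate at which it pays the added cost. This resembles an information ratio [14]. We obtain it from an $L^2$ estimate for rational spectral factors that needs no lower bound on the spectral density. For continuity estimates that cover general densities, see [15].

Section II formulates the problem, and Section III gives the policy. Section IV states the results. Section V presents the auxiliary lemmas and proves the upper bound. The appendices contain the remaining proofs.

*Notation and Terminology.* We write $|v|$ for the Euclidean norm and $|v|_Q^2=v^\top Qv$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. A matrix is stable if all its eigenvalues have negative real parts. The Gramian of a stable matrix $F$ is $\int_0^\infty e^{Fs}e^{F^\top s}ds$. The letter $C$ denotes universal constants that may change between occurrences.

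## II. Problem Formulation

The state $X_t\in\mathbb R^d$ evolves as
$$dX_t=(AX_t+U_t)\,dt+dW_t,\qquad X_0=0,\tag{1}$$
where $W$ is a standard Wiener process and $A\in\mathbb R^{d\times d}$ is unknown. A policy chooses $U_t$ as a non-anticipating function of the observed states, and possibly of an independent random seed, so that (1) has a solution. It knows the horizon $T\ge1$. For $d=1$, this is the model of [10].

If $A$ is known, the least value of $\mathbb E\int_0^t(|X_s|^2+|U_s|^2)ds$ is
$$J_t^*=\int_0^t\operatorname{tr}K(s)\,ds,\qquad \dot K=A^\top K+KA-K^2+I,\quad K(0)=0.$$
From an initial state $v$, the least value is $|v|^2_{K(t)}+J^*_t$. We write $J^*=J^*_T$ and define the regret as
$$\mathcal R(A)=\mathbb E\int_0^T\big(|X_t|^2+|U_t|^2\big)dt-J^*.$$

For $Q\succ0$, let $\mathsf P(A,Q)$ be the positive definite solution of $A^\top P+PA-P^2+Q=0$. It is continuous in $(A,Q)$, the matrix $A-\mathsf P(A,Q)$ is stable, and
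$$|v|^2_{\mathsf P(A,Q)}=\min\Big\{\int_0^\infty\big(|u|^2+|y|_Q^2\big)ds:\ \dot y=Ay+u,\ y_0=v\Big\}.\tag{2}$$
Put $P_*=\mathsf P(A,I)$, $\rho=\operatorname{tr}P_*$, and $F_*=A-P_*$. Let $\Sigma_*$ be the Gramian of $F_*$.

## III. Design of the Estimator and the Policy

### A. Least Squares Estimator

The sample covariance and the estimate are
$$V_t=\int_0^tX_sX_s^\top ds,\qquad \widehat A_t=\Big[\int_0^t(dX_s-U_s\,ds)X_s^\top\Big]V_t^{-1}.$$
With $S_t=\int_0^tX_s\,dW_s^\top$, the normalized estimation error is
$$\beta_t=\|(\widehat A_t-A)V_t^{1/2}\|^2=\|V_t^{-1/2}S_t\|^2.$$

### B. Observation Phase

The policy applies $U_t=0$ and monitors $\Pi_t=X_t^\top\mathsf P(\widehat A_t,I+V_t^{-1})X_t$ until
$$\tau=T\wedge\inf\{t>0:\ \Pi_t\ge\log(eT/t)\ \text{ or }\ \operatorname{tr}V_t\ge1\}.$$
We show below that, almost surely, $\tau>0$ and $V_t\succ0$ for all $t>0$. Define
$$L=\log(eT/\tau),\qquad k_0=\lceil d^2+dL\rceil .$$
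By continuity, $\Pi_\tau\le L$ and $\operatorname{tr}V_\tau\le1$.

### C. Control Phase

Epochs are numbered $k=k_0,k_0+1,\dots$, starting at $t_{k_0}=\tau$. If $t_k<T$, epoch $k$ applies
$$U_t=-P_kX_t,\qquad P_k=\mathsf P\big(\widehat A_{t_k},\,I+k^4V_{t_k}^{-1}\big).$$
It ends at the first time $t_{k+1}$ at which $\int_{t_k}^{t}X_s^\top V_{t_k}^{-1}X_s\,ds=1$, or at $T$ if that comes first.

## IV. Main Results

**Theorem 1.** *For all $d\ge1$, $T\ge1$, and $A\in\mathbb R^{d\times d}$, the policy of Section III almost surely uses finitely many epochs, and*
$$\mathcal R(A)\le C^d+Cd^6\log^6(2+J^*).\tag{3}$$
*The same policy also satisfies*
$$\mathcal R(A)\le (2d)^C+Cd^6\log^6\big(2T+T\|A\|\big).\tag{4}$$

For example, a scalar system with large $a>0$ has optimal cost about $2aT$, while learning costs $O(\log^6(aT))$. If $A$ is skew-symmetric, then $J^*\le dT$, and (3) gives a bound independent of $\|A\|$.

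The next result shows that both kinds of terms in (3) are needed.

**Theorem 2.** *Let $T=1$.*

*(a) Fix $r\ge1$. For all sufficiently large $d$ and every policy, some $A\in\mathbb R^{d\times d}$ satisfies*
$$\mathcal R(A)\ge \exp\Big(\frac{d}{10(r+1)}\Big)\log^r(2+J^*).$$

*(b) For $d=1$, every policy satisfies $\limsup_{a\to\infty}\mathcal R(a)/\log J^*\ge1/2$.*

**Remark 1.** By (4), at $T=1$ our policy can have exponential regret only if $\|A\|$ is doubly exponential in $d$. In discrete time, exponential regret is unavoidable already for matrices of bounded norm [6].

## V. Proof of the Upper Bound and Auxiliary Lemmas

We first record some consequences of (2). The matrix $\mathsf P(A,Q)$ is monotone in $Q$, and
$$\begin{aligned}
\mathsf P(A,cQ)&\preceq c\,\mathsf P(A,Q)&&\text{if }c\ge1,\\
\mathsf P(A+\Delta,Q)&\preceq(1+\eta)^2\,\mathsf P(A,Q)&&\text{if }\Delta^\top\Delta\preceq\eta^2Q,\\
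\operatorname{tr}\mathsf P(A,I+M)&\le\rho+\operatorname{tr}(M\Sigma_*)&&\text{if }M\succeq0.
\end{aligned}\tag{5}$$
For the second line, keep the trajectory $y$ and replace $u$ by $u-\Delta y$. For the third, use $u=-P_*y$.

If $P=\mathsf P(A,Q)$ and $\Sigma$ is the Gramian of $F=A-P$, then
$$F^\top P+PF=-P^2-Q,\qquad P^{-1}=\int_0^\infty e^{Fs}(I+P^{-1}QP^{-1})e^{F^\top s}ds\succeq\Sigma.\tag{6}$$
Along any solution of $\dot y=Ay+u$,
$$|u+P_*y|^2=|u|^2+|y|^2+\tfrac{d}{ds}|y|_{P_*}^2.\tag{7}$$
Similarly, Itô's formula shows that $D_t=\int_0^t|U_s+P_*X_s|^2ds$ satisfies
$$D_t=\int_0^t(|X_s|^2+|U_s|^2)ds+|X_t|_{P_*}^2-\rho t-2\int_0^tX_s^\top P_*\,dW_s.\tag{8}$$

The first lemma compares the finite-horizon and stationary benchmarks.

**Lemma 1.** *For all $t\ge0$, we have $K(t)\preceq P_*$ and $0\le\rho t-J_t^*\le2d\log(1+\rho)$.*

The second lemma bounds suboptimality by information.

**Lemma 2.** *Let $M\succ0$ and $\widehat A=A+\Delta$, where $\Delta^\top\Delta\preceq\eta^2M$. Put $P=\mathsf P(\widehat A,I+M)$ and $F=\widehat A-P$, and let $\Sigma$ be the Gramian of $F$. Then*
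$$\operatorname{tr}\big((P-P_*)^2\Sigma\big)\le82\,d\,(1+\eta)^4\operatorname{tr}(M\Sigma),$$
*and $\|(P-P_*)(i\omega I-F)^{-1}\|\le3(1+\eta)$ for all real $\omega$.*

The next two lemmas control the observation phase and the sample covariance.

**Lemma 3.** *Almost surely, $\tau>0$ and $V_t\succ0$ for all $t>0$. Moreover,*
$$(\mathbb EL^{12})^{1/12}\le C\min\big\{C^d+\log(2+\rho T),\ d^{12}+\log(2T+T\|A\|)\big\}.$$

**Lemma 4.** *Let $x\ge1$ and $\ell=\lceil C(d+L+x)\rceil$. With probability at least $1-Ce^{-x}$, the following hold throughout the run:*
$$\rho T\le e^\ell,\qquad V_\tau\succeq e^{-\ell}\,T\Sigma_*,\qquad V_t\preceq e^\ell(1+D_t)\,T\Sigma_*,\qquad\beta_{t_k}\le Ckx.$$

The last lemma is a pathwise form of Lemma 2.

**Lemma 5.** *In the setting of Lemma 2, let $d\xi_s=F\xi_s\,ds+dW_s$ and $\xi_0=0$. For $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$\sup_{s\le T}|\xi_s|_P^2\le C\big(d+\log(2+T\operatorname{tr}P)+x\big),$$
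*and, for all $h\ge0$,*
$$\int_0^h|(P-P_*)\xi_s|^2ds\le Cd(1+\eta)^4\Big(\int_0^h|\xi_s|_M^2ds+d+x\Big).$$

### A. Proof of Theorem 1

Fix $x\ge1$. We work on the intersection of the following events:

- the event of Lemma 4;
- for each epoch $k$, the event of Lemma 5, applied conditionally on the past at $t_k$, with $\widehat A=\widehat A_{t_k}$, $M=k^4V_{t_k}^{-1}$, the noise after $t_k$, and $x+k-k_0$ in place of $x$;
- the event $-\int_0^\tau X^\top P_*dW\le D_\tau/4+2x$.

The last event has probability at least $1-e^{-x}$ by the exponential martingale inequality. The intersection therefore has probability at least $1-Ce^{-x}$.

*The observation phase.* By (5), $|X_\tau|_{P_*}^2\le(1+\sqrt{\beta_\tau})^2\Pi_\tau$. Hence (8) gives
$$D_\tau\le2\big(1+(1+\sqrt{\beta_\tau})^2L+4x\big)\le Ck_0Lx.\tag{9}$$

*One epoch.* Fix an epoch $k$ and use the notation of Lemmas 2 and 5. Write
$$h=t_{k+1}-t_k,\qquad \beta=\beta_{t_k},\qquad a_k=|X_{t_k}|_{P_k}^2.$$
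We may take $\eta^2=\beta/k^4\le Cx$.

Decompose $X_{t_k+s}=y_s+\xi_s$. Then $y_0=X_{t_k}$ and $\dot y=Fy+f$, where $f_s=-\Delta X_{t_k+s}$. The rule that ends the epoch gives
$$\int_0^h|f_s|^2ds\le\beta,\qquad \int_0^h|X_{t_k+s}|_M^2ds\le k^4.$$
By (6) and $2y^\top Pf\le\frac12|Py|^2+2|f|^2$,
$$|y_h|_P^2+\int_0^h\Big(\tfrac12|Py|^2+|y|^2+|y|_M^2\Big)ds\le a_k+2\beta.\tag{10}$$

The path $y$ also solves $\dot y=Ay+u$ with $u=-Py+\Delta y+f$, and
$$(P_*-P)y=(u+P_*y)-\Delta y-f.$$
Since $P_*\preceq(1+\eta)^2P$ by (5), equations (7) and (10) yield
$$\int_0^h|(P-P_*)y|^2ds\le C(1+\eta)^2(a_k+\beta).$$
Also, $\int_0^h|\xi|_M^2ds\le2k^4+2(a_k+2\beta)$. Applying Lemma 5 to the part $\xi$, we obtain
$$D_{t_{k+1}}-D_{t_k}\le Cdx^2\,(k^4+a_k+kx).\tag{11}$$

*Changes of feedback.* By (5) and Lemma 4,
$$T\operatorname{tr}P_k\le k^4(1+\sqrt\beta)^2\big(\rho T+T\operatorname{tr}(V_{t_k}^{-1}\Sigma_*)\big)\le k^4(1+\sqrt\beta)^2(1+d)e^\ell.$$
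So Lemma 5 gives $|\xi_h|_P^2\le Ckx$. Together with (10), this implies
$$|X_{t_{k+1}}|_{P_k}\le\sqrt{a_k}+C\sqrt{kx}.$$

Since $V_{t_k}\preceq V_{t_{k+1}}$, we have
$$\|(\widehat A_{t_{k+1}}-\widehat A_{t_k})V_{t_k}^{1/2}\|\le\sqrt{\beta_{t_k}}+\sqrt{\beta_{t_{k+1}}}\le C\sqrt{kx}.$$
Put $\epsilon_k=C\sqrt x\,k^{-3/2}$. Then (5) gives
$$P_{k+1}\preceq(1+1/k)^4(1+\epsilon_k)^2P_k.$$
Thus $b_k=\sqrt{a_k}/k^2$ satisfies $b_{k+1}\le(1+\epsilon_k)(b_k+\epsilon_k)$, and so
$$1+b_{k+1}\le(1+\epsilon_k)^2(1+b_k).$$
Now $b_{k_0}^2\le\Pi_\tau\le L$ and $\sum_k\epsilon_k\le C\sqrt x$. Therefore $a_k\le e^{C\sqrt x}Lk^4$. Summing (11) and adding (9) gives
$$D_{t_k}\le e^{C\sqrt x}\,dLk^5.\tag{12}$$

*The number of epochs.* If $t_k<T$, each earlier epoch has at least doubled $\det V$, because $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$. By Lemma 4 and (12),
$$(k-k_0)\log2\le d\big(2\ell+\log(1+D_{t_k})\big)\le Ck_0x+Cd\log k.$$
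Since $d\log k\le\sqrt{k_0k}$, this forces $k\le Ck_0x$. The policy therefore reaches $T$ after finitely many epochs. As $x$ is arbitrary, it does so almost surely. On our event, (12) now gives
$$D_T\le e^{C\sqrt x}d^6(d+L)^6.$$

*Expectations.* We have shown that $\Xi=D_T/(d^6(d+L)^6)$ satisfies $\mathbb P(\Xi>e^{C\sqrt x})\le Ce^{-x}$ for all $x\ge1$. Hence $\mathbb E\Xi^2\le C$, and the Cauchy–Schwarz inequality gives
$$\mathbb ED_T\le Cd^6\big(\mathbb E(d+L)^{12}\big)^{1/2}.$$
Localizing (8) and using monotone convergence bounds the expected cost by $\rho T+\mathbb ED_T$. By Lemma 1,
$$\mathcal R(A)\le\mathbb ED_T+2d\log(1+\rho).$$

Lemma 1 also gives $\rho T\le J^*+2d\sqrt{\rho T}$, so $\rho T\le2J^*+4d^2$. The Riccati equation gives $\|P_*\|^2\le2\|A\|\|P_*\|+1$, so
$$\rho\le d(1+2\|A\|).\tag{13}$$
The two bounds of Lemma 3 now yield (3) and (4). ∎

## VI. Conclusion and Future Work

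For the model (1), one policy has regret polylogarithmic in the optimal cost, uniformly over all drift matrices and all horizons $T\ge1$. Any such guarantee must depend exponentially on the dimension, and ours matches this up to the constant in the exponent.

We have not determined the best power of the logarithm, which lies between one and six. We have also treated only identity input, noise, and cost matrices. General weights, underactuated systems, and sampled observations are natural next cases.

## VII. Appendices

### A. Organization of the Appendices

Appendix B collects definitions and standard inequalities. Appendices C–G prove Lemmas 1–5 in order. Appendix H proves Theorem 2.

### B. Complementary Notation and Definitions

1) *Self-normalized martingales.* Let $X$ be any adapted process with locally square-integrable paths, and let $\Gamma\succ0$ be deterministic. With probability at least $1-e^{-x}$, for all $t$,
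$$\|(V_t+\Gamma)^{-1/2}S_t\|^2\le4\log\det(I+\Gamma^{-1}V_t)+20d+8x.\tag{14}$$
This is the continuous-time form [16, Lemma 1] of the bound in [17]. Its proof does not use the dynamics of $X$. One averages the supermartingale $\exp(\theta^\top S_tw-\frac12|\theta|_{V_t}^2)$ over $\theta\sim N(0,\Gamma^{-1})$, applies Ville's inequality, and takes a union bound over a $\frac12$-net of unit vectors $w$.

2) *Gaussian quadratic forms.* Let $Z=\sum_i\mu_ig_i^2$ have finite mean, where the $g_i$ are independent standard Gaussians and $0\le\mu_i\le\mu$. Minkowski's inequality gives $\|Z\|_{L^q}\le C_q\mathbb EZ$. By [18, Lemma 1], each of the inequalities
$$Z\le2\,\mathbb EZ+3\mu x,\qquad Z\ge\tfrac12\mathbb EZ-2\mu x\tag{15}$$
holds with probability at least $1-e^{-x}$.

3) *The uncontrolled process.* Let $Y$ solve (1) with $U=0$, so that $X=Y$ on $[0,\tau]$. The covariance of $Y_t$ is $G_t=\int_0^te^{As}e^{A^\top s}ds$. By (8), the function $\phi(t)=\mathbb E[|Y_t|_{P_*}^2+\int_0^t|Y_s|^2ds]$ satisfies $\phi'\le\rho(1+\phi)$. Hence
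$$\mathbb E\int_0^t|Y_s|^2ds\le e^{\rho t}-1.\tag{16}$$

4) *Regular times.* Let $m=100d$ and $\Lambda\ge d$. Given $t>0$, put $h=t/(m+d+1)$. We call $t$ *$\Lambda$-regular* if $\rho t\le1$ and, for all $s\in[0,h]$ and $v\in\mathbb R^d$,
$$\operatorname{Cov}\big[(v^\top Y_{s+jh})_{j=d+1}^{d+m}\big]\succeq\Lambda^{-1}(v^\top G_{2t}v)\,I_m.$$
Any diagonal entry of this inequality shows that $G_{2t}\preceq\Lambda G_t$.

### C. Proof of Lemma 1

Let $\Sigma_s=\int_0^se^{F_*r}e^{F_*^\top r}dr$. By (6), $P_*^{-1}\succeq(1+\rho^{-2})\Sigma_s$.

The difference $H=P_*-K$ solves $\dot H=F_*^\top H+HF_*+H^2$ with $H(0)=P_*$. Differentiation verifies that its solution is
$$H(s)=e^{F_*^\top s}(P_*^{-1}-\Sigma_s)^{-1}e^{F_*s}\succeq0.$$
Since $\operatorname{tr}H(s)=-\frac d{ds}\log\det(P_*^{-1}-\Sigma_s)$, we get
$$\rho t-J_t^*=-\log\det(I-P_*\Sigma_t)\le d\log(1+\rho^2)\le 2d\log(1+\rho).\qquad∎$$

### D. Proof of Lemma 2

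We first prove the estimate for spectral factors. Integrals in this appendix are over $\omega\in\mathbb R$, as symmetric principal values where needed. A superscript $*$ denotes the conjugate transpose.

**Proposition 1.** *Let $F$ and $F_*$ be any real stable $d\times d$ matrices. Put $O(\omega)=(i\omega I-F_*)(i\omega I-F)^{-1}$ and $E=O^*O-I$. Then*
$$\int\|O-I\|_F^2\le40\,d\int\|E\|_F^2.$$

*Proof.* Write $\Psi=\int\|O-I\|_F^2$ and $\mu=\int\|E\|_F^2$. Both are finite. Let $-a_j$ and $-b_j$ be the eigenvalues of $F_*$ and $F$, respectively. For $\sigma\ge0$, define
$$u_\sigma(\omega)=\sum_{j=1}^d\log\frac{|\sigma+i\omega+b_j|^2}{|\sigma+i\omega+a_j|^2}.$$
Then $u_0=-\log\det(I+E)$, so $\psi=\operatorname{tr}E+u_0$ is nonnegative.

We use the elementary integrals
$$\int\log\frac{|i\omega+b|^2}{|i\omega+a|^2}=2\pi\operatorname{Re}(b-a)\quad(\operatorname{Re}a,\operatorname{Re}b>0),\qquad\int(i\omega I-F)^{-1}=\pi I.$$
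The first gives $\int u_0=2\pi\operatorname{tr}(F_*-F)$. Since $O-I=(F-F_*)(i\omega I-F)^{-1}$, the second gives $\int\operatorname{tr}E=\Psi+2\pi\operatorname{tr}(F-F_*)$. Therefore $\int\psi=\Psi$. In particular, the claim holds if $\mu=0$, and we assume $\mu>0$.

The set $\mathcal B=\{\omega:\|E\|_F>1/2\}$ has measure at most $4\mu$. Outside $\mathcal B$ we have $\psi\le\|E\|_F^2$, because $z-\log(1+z)\le z^2$ for $|z|\le1/2$. On $\mathcal B$ we have $\operatorname{tr}E\le2\sqrt d\,\|E\|_F^2$. Thus
$$\Psi\le(1+2\sqrt d)\mu+\int_{\mathcal B}u_0.$$

To bound the last integral, compare $u_0$ with $u_\sigma$. We have
$$u_0-u_\sigma\le\sum_j\log\frac{|\sigma+i\omega+a_j|^2}{|i\omega+a_j|^2},$$
and the right side is nonnegative with integral $2\pi d\sigma$.

The function $u_\sigma(\omega)$ is bounded and harmonic in $\sigma+i\omega$ on the right half-plane. It is therefore the Poisson integral of $u_0=\psi-\operatorname{tr}E$. The Poisson kernel has supremum $1/(\pi\sigma)$ and squared $L^2$ norm $1/(2\pi\sigma)$, so
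$$u_\sigma\le\frac{\Psi}{\pi\sigma}+\sqrt{\frac{d\mu}{2\pi\sigma}}.$$
Taking $\sigma=8\mu/\pi$ gives $\int_{\mathcal B}u_0\le16d\mu+\Psi/2+\sqrt d\,\mu$. Hence $\Psi\le40d\mu$. ∎

*Proof of Lemma 2.* Put $R=(i\omega I-F)^{-1}$, $S=(i\omega I-\widehat A)R$, and $N=M^{1/2}R$. The Riccati equations for $P$ and $P_*$ give, respectively,
$$I=S^*S+R^*R+N^*N,\qquad O^*O=(S+\Delta R)^*(S+\Delta R)+R^*R.$$
So $\|S\|,\|N\|\le1$, and
$$E=S^*\Delta R+(\Delta R)^*S+(\Delta R)^*\Delta R-N^*N.$$
Since $\Delta R=\Delta M^{-1/2}N$ and $\|\Delta M^{-1/2}\|\le\eta$, it follows that
$$\|E\|_F\le(1+\eta)^2\|N\|_F,\qquad\|E\|\le(1+\eta)^2.$$

Now $(P-P_*)R=\Delta R-(O-I)$. By Proposition 1,
$$\int\|(P-P_*)R\|_F^2\le\big(2\eta^2+80d(1+\eta)^4\big)\int\|N\|_F^2.$$
Parseval's identity turns this into the first claim. The second follows from $\|O\|\le\sqrt2(1+\eta)$. ∎

### E. Proof of Lemma 3

In this appendix, $V,S,\widehat A,\beta,\Pi$ are computed from the uncontrolled process $Y$. We prove three propositions and then the lemma. The first is an extrapolation inequality of the type studied by Turán [19].

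**Proposition 2.** *Every $t\le1/\rho$ is $C^d$-regular. Every $t\le1/(d(1+2\|A\|))$ is $Cd$-regular.*

*Proof.* Let $\rho t\le1$. If $Az=\lambda z$ with $z\neq0$, the Riccati equation gives
$$2\operatorname{Re}\lambda\; z^*P_*z=|P_*z|^2-|z|^2\le\rho\,z^*P_*z.$$
Hence all eigenvalues of $e^{Ah}$ have modulus at most $e$.

Let $\kappa(r)=e^{A^\top r}v$ for $r\ge0$, and $\kappa(r)=0$ for $r<0$. For $c=(c_0,\dots,c_{m-1})\in\mathbb R^m$, the Itô isometry gives
$$\operatorname{Var}\Big(\sum_ic_i\,v^\top Y_{s+(d+m-i)h}\Big)\ge\int_0^{(d+m)h}\Big|\sum_ic_i\kappa(r-ih)\Big|^2dr.\tag{17}$$

Fix $r\in[0,h)$ and a coordinate, and let $a_j$ be that coordinate of $\kappa(r+jh)$. Consider the formal series
$$a(z)=\sum_{j\ge0}a_jz^j,\qquad c(z)=\sum_ic_iz^i,\qquad\chi(z)=\det(I-ze^{Ah}).$$
By the Cayley–Hamilton theorem, $b=\chi a$ is a polynomial of degree less than $d$. Write $[\cdot]_n$ for truncation to degrees below $n$, and $\|\cdot\|_1,\|\cdot\|_2$ for norms of coefficient sequences. Take $n=2(m+d+1)$. We combine three bounds.

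- The $j$-th coefficient of $1/\chi$ has modulus at most $\binom{j+d-1}{d-1}e^j$. So $\|[a]_n\|_2\le e^n2^{n+d}\|b\|_2$.
- The Mahler measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(p)\le\|p\|_2\le\|p\|_1\le2^{\deg p}\mathsf M(p)$ for every nonzero polynomial $p$ [20]. So $|c|\,\|b\|_2\le2^{m+d}\|cb\|_2$.
- The polynomial $cb=\chi\cdot(ca)$ has degree below $m+d$, and $\|\chi\|_1\le4^d$. So $\|cb\|_2\le4^d\|[ca]_{m+d}\|_2$.

Together, they give $|c|\,\|[a]_n\|_2\le C^d\|[ca]_{m+d}\|_2$. Square this, sum over coordinates, and integrate over $r\in[0,h)$. Since $nh=2t$, the right side of (17) is at least $C^{-d}|c|^2v^\top G_{2t}v$. This proves the first claim.

For the second claim, $t\|A\|\le1$, and $\rho t\le1$ by (13). Stack the vectors $Y_{s+jh}$, and from each one except the first subtract $e^{Ah}$ times its predecessor. This linear map has norm at most $1+e$. It produces independent blocks with covariances at least $G_h\succeq e^{-2}hI$. So the original stack has covariance at least $(h/C)I$. The claim follows from $G_{2t}\preceq2e^4tI$ and $t/h\le102d$. ∎

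**Proposition 3.** *Let $t$ be $\Lambda$-regular, and put $\Gamma=tG_{2t}$. Let $\nu_t$ be the least number $\nu\ge1$ with $\Gamma\preceq\nu V_t$. Then $\|\nu_t\|_{L^{42}}\le C\Lambda^3$.*

*Proof.* Let $H_s$ be the $d\times m$ matrix with columns $G_{2t}^{-1/2}Y_{s+jh}$, $d<j\le d+m$. Let $\sigma_s$ be its smallest singular value. Fix $y\ge1$, and put $\epsilon=1/(6\Lambda y)$.

The entries of $H_s$ are centered Gaussians of variance at most one. So Markov's inequality gives $\mathbb P(\|H_s\|>dy)\le Cy^{-96}$.

For a unit vector $v$, regularity bounds the density of $H_s^\top v$ by $(\Lambda/2\pi)^{m/2}$. Therefore
$$\mathbb P(|H_s^\top v|\le2\epsilon)\le(2\epsilon\sqrt\Lambda)^m=(3\sqrt\Lambda\,y)^{-m}.$$
The unit sphere has an $\epsilon/(dy)$-net of size at most $(18d\Lambda y^2)^d\le(3\sqrt\Lambda\,y)^{4d}$. If $\sigma_s\le\epsilon$ and $\|H_s\|\le dy$, some point $v$ of this net has $|H_s^\top v|\le2\epsilon$. As $m=100d$, a union bound gives $\mathbb P(\sigma_s\le\epsilon)\le Cy^{-96}$. Hence $\|\sigma_s^{-2}\|_{L^{42}}\le C\Lambda^2$.

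Finally, $\Gamma^{-1/2}V_t\Gamma^{-1/2}\succeq t^{-1}\int_0^hH_sH_s^\top ds$. By Jensen's inequality,
$$\nu_t\le1+\frac t{h^2}\int_0^h\sigma_s^{-2}ds.$$
The result follows because $t/h\le102\Lambda$. ∎

**Proposition 4.** *If $t$ is $\Lambda$-regular, then $\|\sup_{t\le s\le2t}\Pi_s\|_{L^{14}}\le C\Lambda^{11}$.*

*Proof.* Put $Q=I+\Gamma^{-1}$ and $\bar P=\mathsf P(A,Q)$. Let
$$B=\sup_{s\le2t}\|(V_s+\Gamma)^{-1/2}S_s\|^2.$$
For $s\in[t,2t]$, we have $V_s^{-1}\preceq\nu_t\Gamma^{-1}$ and $\beta_s\le2\nu_tB$. So (5) gives
$$\Pi_s\le(1+\sqrt{\beta_s})^2\nu_t|Y_s|_{\bar P}^2\le4\nu_t^2(1+B)|Y_s|_{\bar P}^2.\tag{18}$$
The log-determinant in (14) is at most $\operatorname{tr}(\Gamma^{-1}V_{2t})$, a Gaussian quadratic form with mean at most $2d$. Hence $\|B\|_{L^{84}}\le Cd$.

It remains to bound $|Y_s|_{\bar P}^2$. By (16),
$$\operatorname{tr}\Gamma\le\int_{2t}^{3t}\operatorname{tr}G_s\,ds\le e^3,$$
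so $\operatorname{tr}(Q\Gamma)\le Cd$.

A state $v$ can be steered to zero in time $t$ with control energy $\mathcal E(v)=|e^{At}v|^2_{G_t^{-1}}$. The resulting path is $e^{As}v+z_s$, where $z_sz_s^\top\preceq\mathcal E(v)G_t$ by the Cauchy–Schwarz inequality. Thus (2) gives
$$|v|_{\bar P}^2\le\big(1+2\operatorname{tr}(Q\Gamma)\big)\mathcal E(v)+2\int_0^t|e^{As}v|_Q^2ds.$$
Average over $v\sim N(0,G_t)$, using $e^{As}G_te^{A^\top s}\preceq G_{2t}\preceq\Lambda G_t$ for $s\le t$. This gives $\operatorname{tr}(\bar PG_t)\le Cd^2\Lambda$, and so $\operatorname{tr}(\bar PG_{2t})\le C\Lambda^4$.

The process $|Y_s|_{\bar P}^2+\int_0^s|Y_r|_Q^2dr$ is a nonnegative submartingale, with drift $|\bar PY_s|^2+\operatorname{tr}\bar P$. Its value at $2t$ is a Gaussian quadratic form with mean at most $C\Lambda^4$. Doob's inequality gives
$$\Big\|\sup_{s\le2t}|Y_s|_{\bar P}^2\Big\|_{L^{84}}\le C\Lambda^4.$$
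Apply Hölder's inequality to (18), with $\frac1{21}+\frac1{84}+\frac1{84}=\frac1{14}$. ∎

*Proof of Lemma 3.* Propositions 2 and 3 imply that, almost surely, $V_t\succ0$ for all $t>0$.

Suppose that $t_*\le T$ and that all $t\le t_*$ are $\Lambda$-regular. On the interval $[2^{-i-1}t_*,2^{-i}t_*]$, the threshold $\log(eT/t)$ exceeds $i/2$. By Proposition 4, (16), and Markov's inequality, for $j\ge1$,
$$\mathbb P(\tau<2^{-j}t_*)\le2^{1-j}+C\Lambda^{154}\sum_{i\ge j}i^{-14}\le C(\Lambda^{12}/j)^{13}.$$
So $\tau>0$ almost surely, and $\|L\|_{L^{12}}\le\log(eT/t_*)+C\Lambda^{12}$.

By Proposition 2, we may take $t_*=T\wedge\rho^{-1}$ with $\Lambda=C^d$, or $t_*=1/(d(1+2\|A\|))$ with $\Lambda=Cd$. These choices give the two bounds. ∎

### F. Proof of Lemma 4

*The bound on $\rho T$.* Fix $s>0$. By Itô's formula,
$$\exp\Big(-\tfrac12\Big[|Y_r|_{K(s-r)}^2+\int_0^r|Y|^2+J_{s-r}^*\Big]\Big),\qquad0\le r\le s,$$
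is a bounded local martingale. Hence $\mathbb E\exp(-\frac12\int_0^s|Y|^2)=e^{-J_s^*/2}$. Since $\tau\ge s$ implies $\int_0^s|Y|^2\le1$, Lemma 1 gives
$$\mathbb P(\tau\ge s)\le\exp\big(\tfrac12-\tfrac12\rho s+d\log(1+\rho)\big).$$
Thus, with probability at least $1-e^{-x}$,
$$\rho T\le e^L\rho\tau\le e^L\big(1+2d\sqrt{\rho T}+2x\big).$$
This implies $\log(2+\rho T)\le C(d+L+x)$.

*The lower bound on $V_\tau$.* We first show that
$$\Sigma_*\preceq(1+s^{-2})G_s\qquad\text{for all }s>0.\tag{19}$$
Given $v$, the path $y_r=\Sigma_*e^{-F_*^\top r}\Sigma_*^{-1}v$, $r\le0$, ends at $v$ and vanishes as $r\to-\infty$. It solves $\dot y=Ay+u$ with $u+P_*y=\Sigma_*^{-1}y$. By (7),
$$\int_{-\infty}^0(|u|^2+|y|^2)\,dr\le\int_{-\infty}^0|\Sigma_*^{-1}y|^2dr=v^\top\Sigma_*^{-1}v.$$
On $[-s,0]$, the path $(1+r/s)y_r$ goes from $0$ to $v$ under the control $(1+r/s)u_r+y_r/s$. The energy of this control is at most $(1+s^{-2})v^\top\Sigma_*^{-1}v$. The least possible energy is $v^\top G_s^{-1}v$, which proves (19).

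Let $s_j=2^{-j}(T\wedge\rho^{-1})$ for $j\ge0$. By Propositions 2 and 3 and Markov's inequality, with probability at least $1-2e^{-x}$ we have $\nu_{s_j}\le C^de^{j+x}$ for all $j$.

Take the least $j$ with $s_j\le\tau$. Then $j\le2L$ and $T/s_j\le e^L+\rho T$. By (19) and $T\ge1$,
$$V_\tau\succeq\nu_{s_j}^{-1}s_jG_{s_j}\succeq\frac{(s_j/T)^3}{2\nu_{s_j}}\,T\Sigma_*\succeq e^{-\ell}\,T\Sigma_*.$$

*The upper bound on $V_t$.* Write
$$X_t=\int_0^te^{F_*(t-s)}(U_s+P_*X_s)\,ds+\zeta_t,\qquad\zeta_t=\int_0^te^{F_*(t-s)}dW_s.$$
The first term has squared $\Sigma_*^{-1}$-norm at most $D_t$. The variable $T^{-1}\int_0^T|\zeta_s|_{\Sigma_*^{-1}}^2ds$ has mean at most $d$. Hence, with probability at least $1-e^{-x}$, for all $t$,
$$\operatorname{tr}\big((T\Sigma_*)^{-1}V_t\big)\le2D_t+2de^x\le e^\ell(1+D_t).$$

*The estimation error.* Apply (14) with $\Gamma_i=e^{-i}T\Sigma_*$ and $x+i$ in place of $x$, for all integers $i\ge1$. This does not presuppose that the number of epochs is finite: one stops after $n$ epochs and lets $n\to\infty$.

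Choose $i=\ell$. Since $\Gamma_\ell\preceq V_{t_k}$,
$$\beta_{t_k}\le C\big(\log\det(\Gamma_\ell^{-1}V_{t_k})+d+\ell+x\big).$$
We have $D_\tau\le\rho^2\operatorname{tr}V_\tau\le e^{2\ell}$, so $\log\det(\Gamma_\ell^{-1}V_\tau)\le Cd\ell$. Each epoch adds at most one to $\log\det V$, because $\log\det(I+B)\le\operatorname{tr}B$. Therefore $\beta_{t_k}\le C(d\ell+k)\le Ckx$. ∎

### G. Proof of Lemma 5

Let $\phi_s=\exp(|\xi_s|_P^2/4)$. By (6), $\operatorname{Cov}(\xi_s)\preceq P^{-1}$, so $\mathbb E\phi_s\le2^{d/2}$. Itô's formula and (6) bound the drift of $\phi$ by $\frac14(\operatorname{tr}P)\phi$. Stopping when $\phi$ reaches $y$ gives
$$y\,\mathbb P\Big(\sup_{s\le T}\phi_s\ge y\Big)\le1+2^{d/2}T\operatorname{tr}P.$$
This proves the first claim.

For the second, put $w=\operatorname{tr}(M\Sigma)>0$ and
$$Z_h=\int_0^h|\xi_s|_M^2ds,\qquad Z_h'=\int_0^h|(P-P_*)\xi_s|^2ds.$$
The matrix $H=\int_0^\infty e^{F^\top s}Me^{Fs}ds$ has trace $w$, and $H\preceq P$ by (6). Itô's formula gives
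$$\mathbb EZ_h=hw-\mathbb E|\xi_h|_H^2\ge hw-d.$$
Lemma 2 gives $\mathbb EZ_h'\le82d(1+\eta)^4hw$.

Both variables are Gaussian quadratic forms. By Plancherel's theorem, their weights $\mu_i$ are bounded by the squared supremum norms of the corresponding transfer functions. These bounds are $1$ for $Z_h$, since $\|N\|\le1$ in Appendix D, and $9(1+\eta)^2$ for $Z_h'$.

Apply (15) at the times $j/w$, with $x+j/8$ in place of $x$. With probability at least $1-Ce^{-x}$, for all integers $j\ge0$,
$$Z_{j/w}\ge j/4-d/2-2x,\qquad Z_{j/w}'\le C(1+\eta)^4(dj+x).$$
If $j\le hw<j+1$, then $j\le4Z_h+2d+8x$ and $Z_h'\le Z_{(j+1)/w}'$. The second claim follows. ∎

### H. Proof of Theorem 2

We treat the random seed of a policy as part of its observations at time zero.

*1) Part (a).* We construct a system on which a good policy must be almost inactive at some time scale, and then hide an instability at that scale.

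Put $\kappa=\exp(d/(10(r+1)))$, and suppose that $\mathcal R(A)\le\kappa\log^r(2+J^*)$ for all $A$. Define
$$B=1+\kappa\log^r3,\quad n=\lceil10^4B\rceil,\quad b=2^{n+4},\quad\mu=d^2b^{2d},\quad\theta=b\mu.$$
Let $N$ have ones on its superdiagonal and zeros elsewhere, and let $A_0=-\mu I+\theta N$. Under $A_0$, the zero control costs at most
$$\int_0^\infty\|e^{A_0s}\|_F^2ds\le d\sum_{j<d}\int_0^\infty e^{-2\mu s}\frac{(\theta s)^{2j}}{(j!)^2}ds\le\frac{d^2b^{2d}}{2\mu}\le1.$$
So the policy satisfies $\mathbb E_0\int_0^1|U_s|^2ds\le B$, where the subscript indicates the system.

Let $g_i=2^i\mu$ and $\phi_i(s)=\sqrt{2g_i}\,e^{-g_is}$ for $1\le i\le n$. Their inner products in $L^2(0,\infty)$ are at most $2\cdot2^{-|i-j|/2}$, so their Gram matrix has norm at most $12$. Hence
$$\sum_{i=1}^n\mathbb E_0\Big(\int_0^1\phi_i|U|\Big)^2\le12B.$$
By Markov's inequality, one of the pairs $(g,\phi)=(g_i,\phi_i)$ satisfies $\mathbb P_0(\int_0^1\phi|U|>1/2)\le0.01$.

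With $e_1,\dots,e_d$ the standard basis, set
$$\gamma=g+\mu,\qquad A_1=A_0+\gamma^d\theta^{1-d}e_de_1^\top,\qquad t=\frac{d}{e^2\gamma}.$$
Then $t\le1/2$, $\theta t\ge d$, and $2gt\ge d/e^2$.

For $s\le t$, we have $|e^{A_0^\top s}e_1|^2\le d(\theta t)^{2d-2}/((d-1)!)^2$. By variation of constants,
$$\mathbb E_0(e_1^\top X_s)^2\le\frac{2(B+1)\,t\,d\,(\theta t)^{2d-2}}{((d-1)!)^2}.$$
By Girsanov's theorem, the Kullback–Leibler divergence between the two laws on $[0,t]$ is
$$\frac12\mathbb E_0\int_0^t|(A_1-A_0)X_s|^2ds\le(B+1)d^3\frac{(\gamma t)^{2d}}{(d!)^2}\le(B+1)d^3e^{-2d}.\tag{20}$$
This tends to zero as $d\to\infty$. So Pinsker's inequality gives $\mathbb P_1(\int_0^t\phi|U|>1/2)\le0.1$ for large $d$.

The unit vector $v$ with $v_j\propto(\gamma/\theta)^{d-j}$ satisfies $v^\top A_1=gv^\top$. Under $A_1$, therefore,
$$\sqrt{2g}\,e^{-gt}\,v^\top X_t=\int_0^t\phi(s)\,v^\top(U_s\,ds+dW_s).$$
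The stochastic integral is Gaussian with variance $1-e^{-2gt}$. For large $d$, its modulus exceeds one with probability at least $0.3$. The left side thus has modulus at least $1/2$ with probability at least $0.2$, and
$$g\,\mathbb E_1(v^\top X_t)^2\ge e^{d/e^2}/40.$$

From now on, $K$, $J^*$, and $\rho$ refer to $A_1$. Projecting states and controls onto $v$ shows that $K(s)\succeq p(s)vv^\top$, where $\dot p=2gp-p^2+1$ and $p(0)=0$. The function $p$ is increasing, and $\dot p\ge gp+1$ while $p\le g$. Since $g$ is large, $p(1-t)\ge g$.

The cost after time $t$ is at least $\mathbb E_1|X_t|_{K(1-t)}^2+J_{1-t}^*$. Also, $J_1^*-J_{1-t}^*\le\rho t$ by Lemma 1. Hence
$$\mathcal R(A_1)\ge e^{d/e^2}/40-\rho t.$$

The feedback $U=(A_0-A_1)X$ turns $A_1$ into the uncontrolled system $A_0$. By the calculation in (20), it shows that $J_t^*\le2$. Lemma 1 then gives $\rho t\le2+2d\log(1+\rho)$. By (13), $J^*\le\rho\le7d\theta$, so $\log(2+\rho)\le C_rd\kappa$, where $C_r$ depends only on $r$. The assumed regret bound now implies
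$$e^{d/e^2}\le C_r\,d^{r+2}\kappa^{r+1}=C_r\,d^{r+2}e^{d/10}.$$
Since $e^{-2}>1/10$, this is false for large $d$. ∎

*2) Part (b).* Draw $a$ uniformly from $[M,2M]$, with $M$ large. With $b=\sqrt{a^2+1}$, the scalar Riccati solution is
$$K_a(s)=\frac{(a+b)(1-e^{-2bs})}{1+(a+b)^2e^{-2bs}}.$$
So $M/2\le J^*\le5M$, and $\partial_aK_a(s)\ge1$ for $s\in[1/2,1]$. It suffices to prove $\mathbb E\mathcal R(a)\ge\frac12\log M-C$. We may assume $\mathbb E\mathcal R(a)\le M$, which gives $\mathbb E\int_0^1U_t^2dt\le6M$.

Completing the square gives
$$\mathbb E\mathcal R(a)=\mathbb E\int_0^1\big(U_t+K_a(1-t)X_t\big)^2dt\ge\mathbb E\int_0^{1/2}\operatorname{Var}(a\mid X_{[0,t]})\,X_t^2\,dt.$$
In a white Gaussian channel with feedback and finite expected signal energy, the mutual information equals half the expected integrated conditional variance of the drift [21]. So the right side is twice the mutual information between $a$ and $X_{[0,1/2]}$.

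Write $V=V_{1/2}$. The posterior of $a$ is a Gaussian of variance $1/V$ truncated to $[M,2M]$. Its entropy is at most $\min\{\log M,\frac12\log(2\pi e/V)\}$. Therefore
$$\mathbb E\mathcal R(a)\ge\mathbb E\max\Big\{0,\ \log\frac{M^2V}{2\pi e}\Big\}.$$

It remains to bound $V$ from below. Integration by parts and Itô's formula give
$$V=\int_0^{1/2}\big(\tfrac12-s\big)\,d(X_s^2)\ge\frac18-\Big(V\int_0^1U_s^2ds\Big)^{1/2}-|Z|,$$
where $Z=\int_0^{1/2}(1-2s)X_s\,dW_s$ has quadratic variation at most $V$.

Put $v_0=10^{-4}/M$. If $V\le v_0$ and $\int_0^1U^2\le24M$, then $|Z|\ge0.07$. By Markov's inequality, and Chebyshev's inequality for the martingale stopped when its quadratic variation reaches $v_0$,
$$\mathbb P(V\le v_0)\le\frac14+\frac{v_0}{0.07^2}\le\frac12.$$
Hence $\mathbb E\mathcal R(a)\ge\frac12\log M-C$, which completes the proof. ∎
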